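# How Much Can Demonstrations Speed Up Online Learning? Quality Is an Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that studies an imperfect expert before it starts to interact should need less interaction. We determine the largest possible saving. We work with Bayesian linear bandits and the model of Hao et al. (2023a), in which an expert of *knowledgeability* $\lambda$ sees the Gaussian parameter through noise of variance $1/\lambda^2$. Take any finite action set, in any dimension, and suppose that some agent reaches a small regret per round from $m$ demonstrations and interactions. We show that Thompson sampling (TS) *without demonstrations* reaches the same regret, up to a logarithmic factor, in roughly $m^{1+\lambda^2}$ rounds. An expert of fixed quality therefore cannot turn an exponential exploration cost into a polynomial one. The exponent is sharp: informed TS attains it on independent arms, at one intermediate level of *deliberateness*. In contrast, a fully deliberate expert gives no polynomial speed-up on any action set. The main tool is a new hypercontractive inequality for the spectrum of a matrix-valued function of a Gaussian vector.

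## 1 Introduction

Pretraining on demonstrations is meant to make exploration feasible. When an action is a long sequence of decisions, there are exponentially many actions, and an agent that starts from scratch may never find the best ones. The hope is that an expert, even an imperfect one, narrows the search enough for online learning to finish it.

Hao et al. (2023a) gave a model in which this hope can be examined. Their expert has a knowledgeability $\lambda$, the accuracy of its beliefs, and a deliberateness $\beta$, the sharpness with which it acts on them. For independent arms they bounded the regret of *informed* TS, which conditions on the demonstrations. An upper bound for one algorithm on one action set leaves open how large the gain can be. With generalization across actions, an adaptive learner might amplify a mediocre expert far beyond what independent arms suggest.

We show that it cannot. On every action set, the cost of learning from scratch is essentially at most the cost of learning with the expert, raised to the power $1+\lambda^2$. For example, an expert whose errors are as large as the signal ($\lambda=1$) gives at most a quadratic speed-up.

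**Contributions.** We prove three results.

(i) *A limit for all experts, learners and action sets* (Theorem 3.4). Suppose a policy has regret $\varepsilon$ per round using $N$ demonstrations and $T$ rounds. For any $\kappa>1+\lambda^2$, uninformed TS has regret $O(\varepsilon\log(Kn))$ per round once its horizon satisfies $n\ge (N+T)^\kappa(Q/\varepsilon)^{1+\kappa}$. Here $K$ is the number of actions and $Q=\exp(O((\log\log Kn)^2))$. The dimension does not appear.

(ii) *Demonstrations must be varied to help* (Theorem 4.1). If the demonstrated actions have low entropy, the power drops from $1+\lambda^2$ to $1$. This covers any number of demonstrations from an expert with $\beta=\infty$.

(iii) *The limit is attained* (Theorem 4.4). For independent arms we find the optimal sample-size exponent as a function of both competence parameters, and show that informed TS achieves it. At the best deliberateness, the cost of learning falls from $K^{1+o(1)}$ to $K^{1/(1+\lambda^2)+o(1)}$.

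**Related Work.** The approach of Hao et al. (2023a) has been extended to Markov decision processes (Hao et al., 2023b), preference data (Agnihotri et al., 2024) and heterogeneous experts (Balazadeh et al., 2024). Shufaro et al. (2024, 2026) relate regret to the entropy of the optimal action. Chen and Tong (2026) and Huang et al. (2026) study Gaussian process bandits with auxiliary predictions or observations. Chen et al. (2025) explain the benefit of pretraining through coverage. Sellke and Valiant (2026) compare the mistakes of TS on independent arms with those of any equally informed policy. We know of no earlier result that bounds, action set by action set, the advantage that an imperfect expert gives over uninformed TS.

Our proof borrows several ideas. Resampling what an algorithm has measured comes from the decision-tree inequality of O'Donnell et al. (2005). Aaronson and Ambainis (2014) use such influence bounds to analyze a greedy query algorithm, a role played here by TS. Lemma C.1 is a variant of anti-concentration for Gaussian maxima (Nazarov, 2003; Chernozhukov et al., 2015).

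Lemma 3.2 is a matrix analogue of the inequality of Nelson (1973). Its proof varies the exponent along a flow, as in Gross (1975), and applies a level-one inequality along a Brownian path, as in Eldan (2015). The matrix inequality of Ben-Aroya et al. (2008) does not see the spectrum of the mean, which is what we need. Inequalities that do see it must in general have a defect term (Bardet and Rouzé, 2018). Ours is dimension-free and depends only on the number of values of the function.

## 2 Problem Setting

The action set $\mathcal A$ consists of $K\ge2$ distinct vectors in the Euclidean unit ball of $\mathbb R^d$. The environment is $\theta\sim\mathcal N(0,I_d)$. Playing $A_t$ yields $R_t=\langle A_t,\theta\rangle+\eta_t$, with independent standard Gaussian noise. Since $d$ is arbitrary, this covers every centered Gaussian process on $K$ points with variances at most one.

The optimal action $A^*=\arg\max_a\langle a,\theta\rangle$ is almost surely unique. The Bayesian regret of a policy $\pi$ is
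$$\mathfrak{BR}_T(\pi)=\mathbb E\sum_{t=1}^T\langle A^*-A_t,\theta\rangle .$$

Before round one, the agent receives $N\ge 0$ demonstrations $\mathcal D_0=\{(\bar A_i,\bar R_i)\}_{i=1}^N$, whose rewards follow the same model. TS draws $A_t$ from the posterior law of $A^*$. *Informed* TS includes $\mathcal D_0$ in this posterior. *Uninformed* TS, written $\pi^{\mathrm{TS}}$, never sees $\mathcal D_0$.

### 2.1 Competence

An expert of knowledgeability $\lambda\in(0,\infty)$ observes one vector $\vartheta\sim\mathcal N(\theta,I_d/\lambda^2)$. Throughout,
$$\Lambda=1+\lambda^2,\qquad \sigma=\Lambda^{-1/2},\qquad \rho=\lambda\sigma,$$
so that $\rho^2+\sigma^2=1$.

A general expert may choose $\bar A_i$ using $\vartheta$, the earlier demonstrations and private randomness. It is *non-adaptive* if it ignores the offline rewards. The *softmax expert* of Hao et al. (2023a), with deliberateness $\beta$, draws its actions independently from
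$$\phi_{\beta,\lambda}(a\mid\vartheta)\propto\exp(\beta\langle a,\vartheta\rangle).$$
The *greedy expert*, $\beta=\infty$, always plays $\arg\max_a\langle a,\vartheta\rangle$.

**Remark 2.1.** Several experts with independent errors can be simulated by one expert with $\lambda^2=\sum_j\lambda_j^2$, because their precision-weighted average is sufficient for $\theta$.

## 3 A Spectral Analysis

### 3.1 Why Entropy Is Not Enough

The Gaussian strong data-processing inequality gives $\mathcal H(A^*\mid\vartheta)\ge\mathcal H(A^*)/\Lambda$, where $\mathcal H$ is Shannon entropy. If learning meant trying candidates one at a time, this would suggest the exponent $\Lambda$. But one reward can be informative about many actions. An optimal action of high entropy is easy to learn if it lies in a low-dimensional subspace, or if it can be found in stages.

We therefore replace probabilities by eigenvalues, and the prior by the posterior at a typical round of uninformed TS. The argument has three steps:

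1. After many rounds of TS, the unexplored part of $A^*$ is spread over many directions.
2. The expert's knowledge can concentrate it only to a limited extent.
3. If it remains spread, then either it is small or no policy with few measurements has small regret.

### 3.2 Thompson Sampling Spreads the Optimal Action

Fix a horizon $n\ge2$ and put
$$L=\log(Kn),\qquad z=\sqrt{2L}.$$
Stop uninformed TS just before an independent uniform round $\tau\in\{1,\dots,n\}$. Let $\mathcal F$ be generated by $\tau$ and the history so far. The posterior is $\mathcal N(\hat\theta,C)$ with $0\prec C\preceq I$. The vector $g=C^{-1/2}(\theta-\hat\theta)$ is standard Gaussian and independent of $\mathcal F$. Define
$$B=C^{1/2}A^*,\qquad U=\frac{B}{\sqrt{\|B\|}},\qquad \Sigma=\mathbb E[UU^\top\mid\mathcal F],\qquad s=\mathbb E\|B\|=\mathbb E\operatorname{tr}\Sigma,$$
with $U=0$ when $B=0$. The vector $B$ is the unexplored part of $A^*$. Given $\mathcal F$, the vector $U$ is a function of $g$ with at most $K$ values, all in the unit ball.

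**Lemma 3.1.** We have
$$\frac{\mathfrak{BR}_n(\pi^{\mathrm{TS}})}{n}\le zs+\frac1n\qquad\text{and}\qquad\mathbb E\operatorname{tr}\Sigma^2\le\frac{2L}n .$$

Appendix A contains the proof. It remains to bound $s$.

### 3.3 A Hypercontractive Inequality for the Spectrum

We construct the expert on the same probability space. Draw fresh standard Gaussian vectors $\xi,\xi'$ and set
$$X=\rho g+\sigma\xi,\qquad Y=\sigma g-\rho\xi,\qquad \vartheta=\hat\theta+\frac{C^{1/2}X}{\rho}+\frac{(I-C)^{1/2}\xi'}{\lambda}. \tag{1}$$
Then $X,Y$ are independent standard Gaussian vectors and $g=\rho X+\sigma Y$. The error $\vartheta-\theta=(C^{1/2}\xi+(I-C)^{1/2}\xi')/\lambda$ has law $\mathcal N(0,I/\lambda^2)$ and is independent of $(\theta,\mathcal F)$, as required. Note that $\vartheta$ does not involve $Y$. Let
$$\Sigma_X=\mathbb E[UU^\top\mid\mathcal F,X].$$

For $\gamma\in(0,1]$, define
$$\alpha=\frac{\gamma}{2\log(30L)},\qquad \kappa=\Lambda^{1+\gamma}. \tag{2}$$

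**Lemma 3.2.** Let $U$ be any function of $\rho X+\sigma Y$ that takes at most $K$ values, all in a Euclidean unit ball. Put $\Sigma=\mathbb E[UU^\top]$ and $\Sigma_X=\mathbb E[UU^\top\mid X]$. For every $L\ge1$, with $\alpha,\kappa$ as in (2),
$$\mathbb E\operatorname{tr}\Sigma_X^{1+\alpha}\le\Lambda\left(\operatorname{tr}\Sigma^{1+\alpha/\kappa}+Ke^{-L}\right).$$

The proof is in Appendix B. Roughly, a vector spread over $k$ directions remains spread over $k^{1/\kappa}$ directions once $X$ is known. Some dependence on $K$ is necessary: for $U=g/\|g\|$ in high dimension, $\Sigma=I/d$, yet $\Sigma_X$ has an eigenvalue close to $\rho^2$.

### 3.4 Comparing Any Informed Policy with Uninformed TS

**Lemma 3.3.** Consider any expert of knowledgeability $\lambda$ and any policy $\pi$, and let $\varepsilon=\mathfrak{BR}_T(\pi)/T$. Let $M$ be the expected sum of the $\min\{N+T,d\}$ largest eigenvalues of $\Sigma_X$. Then
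$$s\le 6z\sqrt\Lambda\,\varepsilon+72L\sqrt{sM}+\frac{13z}n .$$

The proof is in Appendix C. The three lemmas give our main result.

**Theorem 3.4.** Let $\gamma\in(0,1]$ and $\kappa=(1+\lambda^2)^{1+\gamma}$. For every action set, every expert of knowledgeability $\lambda$, every policy $\pi$, and all $N\ge0$, $T\ge1$, $n\ge2$,
$$\frac{\mathfrak{BR}_n(\pi^{\mathrm{TS}})}{n}\le 24\sqrt{1+\lambda^2}\;L\;\frac{\mathfrak{BR}_T(\pi)}{T}+Q\left(\frac{(N+T)^\kappa}{n}\right)^{1/(1+\kappa)},$$
where $L=\log(Kn)$ and $Q=(200\Lambda L)^{10\log(30L)/\gamma}$.

*Proof.* Write $m=N+T$, and note that $Q=(200\Lambda L)^{5/\alpha}$.

Suppose first that $s\le1/n$ or $M\le s/(144L)^2$. In the latter case we apply Lemma 3.3, and in both cases $s\le12z\sqrt\Lambda\,\varepsilon+26z/n$. Lemma 3.1 then bounds the left side of the theorem by $24\sqrt\Lambda L\varepsilon+53L/n$, which suffices.

Now suppose that $s>1/n$ and $M>s/(144L)^2$. By Hölder's inequality and Lemma 3.1,
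$$\mathbb E\operatorname{tr}\Sigma^{1+\alpha/\kappa}\le s^{1-\alpha/\kappa}(2L/n)^{\alpha/\kappa}. \tag{3}$$
The right side is at least $1/n=Ke^{-L}$. Hölder's inequality and Lemma 3.2, applied given $\mathcal F$, yield
$$M^{1+\alpha}\le m^\alpha\,\mathbb E\operatorname{tr}\Sigma_X^{1+\alpha}\le2\Lambda m^\alpha s^{1-\alpha/\kappa}(2L/n)^{\alpha/\kappa}.$$
Dividing by $s^{1+\alpha}$ gives
$$(144L)^{-4}\le2\Lambda\left(\frac{2Lm^\kappa}{ns^{1+\kappa}}\right)^{\alpha/\kappa}.$$
Since $2\Lambda(144L)^4\le(200\Lambda L)^4$, it follows that $s\le z(200\Lambda L)^{4/\alpha}(m^\kappa/n)^{1/(1+\kappa)}$. Lemma 3.1 finishes the proof. ∎

To interpret the bound, fix $\lambda$ and let actions be strings of length $H$, so that $\log K=O(H)$. Suppose that demonstrations allow regret $\varepsilon$ per round with $\mathrm{poly}(H,1/\varepsilon)$ samples. Then uninformed TS reaches any inverse-polynomial regret in $\exp(O(\log^2H))$ rounds. This holds even when $d$ is exponential in $H$.

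**Remark 3.5.** The proof counts only linear measurements of $\theta$. It remains valid if $\pi$ is told $\vartheta$ and sees noiseless rewards. In particular, $\pi$ may query the expert interactively and use unlimited demonstrations without rewards.

**Remark 3.6.** The theorem concerns the cost of reaching a *small* regret. Imitating the greedy expert earns a fraction $\rho$ of the optimal expected reward at once, and the factor $\sqrt\Lambda L$ absorbs such gains.

The Gaussian prior also matters. Suppose instead that one random arm has mean $4\sqrt{\log K}/\lambda$ and the others have mean zero. Then one greedy demonstration identifies the best arm with high probability.

## 4 The Role of Deliberateness

The mean reward of a softmax expert increases with $\beta$. Its value to the learner need not.

**Theorem 4.1.** Suppose the expert is non-adaptive, demonstrates at most $N_0$ distinct actions, and $(\bar A_1,\dots,\bar A_N)$ has Shannon entropy at most $\mathcal H_0$. There is a universal constant $c_0$ such that, for every action set, every policy $\pi$ and every $n\ge2$,
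$$\frac{\mathfrak{BR}_n(\pi^{\mathrm{TS}})}{n}\le24L\,\frac{\mathfrak{BR}_T(\pi)}T+c_0L^3\sqrt{\frac{N_0+T}{n}}+c_0L\Lambda^{1/4}\sqrt{\mathcal H_0}\;n^{-1/(8\Lambda^2\log(30L))}.$$

The proof is in Appendix D. Here $T$ is compared with $n$ at the first power. For the greedy expert, $N_0=1$ and $\mathcal H_0=\log K$, whatever the value of $N$.

Both theorems are simplest to read in terms of exponents.

**Definition 4.2.** Fix $\lambda$ and a sequence of action sets with $d\to\infty$ and $\log K\le(\log d)^{O(1)}$. A quantity is *negligible* if it is $o((\log d)^{-c})$ for every $c$. The *learning exponent* of a class of methods is the infimum of those $x>0$ for which the class can achieve negligible regret per round with $N+T\le d^x$.

Let $\chi_0$ be the learning exponent of policies without demonstrations. Let $\chi_\lambda$ be that of all policies and all experts of knowledgeability $\lambda$. Let $\chi_{\rm greedy}$ be that of all policies with the greedy expert.

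**Corollary 4.3.** For every such sequence of action sets,
$$\frac{\chi_0}{1+\lambda^2}\le\chi_\lambda\le\chi_0=\chi_{\rm greedy}.$$

*Proof.* Let $\chi_{\rm TS}$ be the exponent of uninformed TS. Clearly $\chi_\lambda\le\chi_{\rm greedy}\le\chi_0\le\chi_{\rm TS}$. When $n$ is polynomial in $d$, we have $L=(\log d)^{O(1)}$ and $Q=d^{o(1)}$.

For $x>\chi_\lambda$ and $\eta>0$, apply Theorem 3.4 with $n=\lceil d^{\kappa x+\eta}\rceil$. Both terms are negligible. Letting $\gamma,\eta\to0$ gives $\chi_{\rm TS}\le\Lambda\chi_\lambda$.

For $x>\chi_{\rm greedy}$, apply Theorem 4.1 with $n=\lceil d^{x+\eta}\rceil$. The last term is $\exp(-\Omega(\log d/\log\log d))$, so all three terms are negligible. Hence $\chi_{\rm TS}\le\chi_{\rm greedy}$. ∎

The lower bound is attained in the original setting of Hao et al. (2023a).

**Theorem 4.4.** Let $\mathcal A$ be the standard basis of $\mathbb R^K$. Then $\chi_0=1$. Consider the softmax expert with $\beta=\bar\beta\rho\sqrt{2\log K}$, for a fixed $\bar\beta>0$. The learning exponents of informed TS and of the best policy both equal $\min\{1,\chi(\bar\beta)\}$, where
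$$\chi(\bar\beta)=\begin{cases}\dfrac1{1+\lambda^2}+(\bar\beta-\rho)^2,&\bar\beta\le1,\\[2mm] 2\bar\beta(1-\rho),&\bar\beta\ge1.\end{cases}$$
In particular, $\chi_\lambda=\chi_0/(1+\lambda^2)$, and Theorem 3.4 fails if $\kappa$ is replaced by a number below $1+\lambda^2$.

The proof is in Appendix E. At the best value $\bar\beta=\rho$, a typical demonstrated arm looks as good to the expert as the optimal arm does. A more deliberate expert concentrates on arms that it overrates, and shows the optimal arm less often. By Corollary 4.3, no other way of teaching from $\vartheta$ has a better exponent than this softmax expert.

## 5 Conclusions and Future Work

In Gaussian linear bandits, the quality of an expert acts as an exponent. Knowledgeability $\lambda$ can reduce the cost of learning to roughly its $(1+\lambda^2)$-th root, and no action set, teaching strategy or learning algorithm does better. Obtaining any polynomial gain requires varied demonstrations.

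Three questions remain. First, we do not know whether $Q$ can be made polynomial in $L$. Second, Theorem 4.1 suggests that $(N+T)^\kappa$ might improve to $N^\kappa+T$ when the learner sees only the demonstrations. Third, it would be useful to know which non-Gaussian priors, and which problems with unknown dynamics, obey a similar limit.

## A Proof of Lemma 3.1

We use the following bound here and in Appendix C. Let $y$ be standard Gaussian, and let $V$ take values in a fixed set of at most $K$ vectors of the unit ball. Whatever their dependence,
$$\mathbb E\langle V,y\rangle_+\le z\,\mathbb E\|V\|+1/n. \tag{4}$$
Indeed, $\langle V,y\rangle_+\le z\|V\|+\sum_v(\langle v/\|v\|,y\rangle-z)_+$, where $v$ ranges over the nonzero values of $V$. Each summand has mean at most $e^{-z^2/2}=1/(Kn)$.

Given $\mathcal F$, the action $A_\tau$ is independent of $\theta$ and has the law of $A^*$. Hence
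$$\mathfrak{BR}_n(\pi^{\rm TS})/n=\mathbb E\langle A^*,\theta-\hat\theta\rangle=\mathbb E\langle B,g\rangle.$$
Applying (4) given $\mathcal F$ proves the first claim.

For the second claim, let $C_t$ be the posterior covariance before round $t$. The vectors $B_t=C_t^{1/2}A^*$ and $\tilde B_t=C_t^{1/2}A_t$ are conditionally i.i.d. given the history. The Gaussian update gives
$$\|B_{t+1}\|^2=\|B_t\|^2-\frac{\langle B_t,\tilde B_t\rangle^2}{1+\|\tilde B_t\|^2}.$$
We have $\|\tilde B_t\|\le1$ and $C_{n+1}\succeq I/(n+1)$. So whenever $A^*\ne0$,
$$\sum_{t=1}^n\frac{\langle B_t,\tilde B_t\rangle^2}{2\|B_t\|^2}\le\sum_{t=1}^n\log\frac{\|B_t\|^2}{\|B_{t+1}\|^2}\le\log(n+1)\le L.$$
With the convention $0/0=0$, the AM–GM inequality and exchangeability give
$$\mathbb E\operatorname{tr}\Sigma^2=\mathbb E\frac{\langle B_\tau,\tilde B_\tau\rangle^2}{\|B_\tau\|\|\tilde B_\tau\|}\le\mathbb E\frac{\langle B_\tau,\tilde B_\tau\rangle^2}{\|B_\tau\|^2}\le\frac{2L}n.\qquad∎$$

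## B Proof of Lemma 3.2

We use two published facts. The first is the Daleckii–Krein formula (Bhatia, 1997, Chapter V). For smooth $f$, a matrix $G=\operatorname{diag}(\nu_i)\succ0$ and a symmetric matrix $E$,
$$\frac{d^2}{dt^2}\operatorname{tr}f(G+tE)\Big|_{t=0}=\sum_{i,j}\frac{f'(\nu_i)-f'(\nu_j)}{\nu_i-\nu_j}E_{ij}^2. \tag{5}$$
Quotients at equal arguments are always read as limits.

The second concerns $\operatorname{Ent}(Z)=\mathbb E\operatorname{tr}(Z\log Z)-\operatorname{tr}(\mathbb EZ\log\mathbb EZ)$. If $Z$ is a bounded positive semidefinite function of independent variables $W_1,W_2$, then
$$\operatorname{Ent}(\mathbb E[Z\mid W_1])+\operatorname{Ent}(\mathbb E[Z\mid W_2])\le\operatorname{Ent}(Z). \tag{6}$$
This is the subadditivity theorem of Chen and Tropp (2014) for two variables, rearranged.

### B.1 A Matrix Level-One Inequality

**Lemma B.1.** Let $V$ be a function of a standard Gaussian vector $Y$, with $\|V\|\le1$ and $G=\mathbb E[VV^\top]=\operatorname{diag}(\nu_i)\succ0$. Then
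$$\frac12\sum_{i,j}\frac{\log\nu_i-\log\nu_j}{\nu_i-\nu_j}\,\big\|\mathbb E[V_iV_jY]\big\|^2\le\sum_i\nu_i\log\frac1{\nu_i}.$$

*Proof.* Write $Y=k^{-1/2}(Y^1+\dots+Y^k)$ with independent standard Gaussian vectors. Let $Z=VV^\top$ and $Z_k=\mathbb E[Z\mid Y^1]$. Repeated use of (6), and then $\|V\|\le1$, give
$$k\operatorname{Ent}(Z_k)\le\operatorname{Ent}(Z)\le\sum_i\nu_i\log(1/\nu_i).$$
The map $(x,v)\mapsto\mathbb E[Z(x+vY)]$ is smooth near $(0,1)$. So for each fixed value $y$ of $Y^1$,
$$(Z_k-G)_{ij}=k^{-1/2}\langle y,\mathbb E[V_iV_jY]\rangle+O(1/k).$$
Now $\operatorname{Ent}(Z_k)$ is the expected Bregman divergence between $Z_k$ and $G$ for the convex function $\operatorname{tr}(Z\log Z)$, and this divergence is nonnegative. By (5) and Fatou's lemma, $\liminf_k k\operatorname{Ent}(Z_k)$ is at least the left side of the claim. ∎

Taking $V$ to be the indicator of an event $\mathcal E$ recovers the scalar inequality
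$$\|\mathbb E[Y\mid\mathcal E]\|^2\le2\log(1/\mathbb P(\mathcal E)). \tag{7}$$

### B.2 A Supermartingale

Discard the values of $U$ that have probability zero, and work in the span of the rest. If this span is $\{0\}$, there is nothing to prove. For $t\in[0,\rho^2]$, define
$$S(t,x)=\mathbb E\big[(UU^\top)(x+\sqrt{1-t}\,Y)\big],\qquad r(t)=\frac\alpha\kappa(1-t)^{-(1+\gamma)},\qquad q=1+r,$$
and let $\Phi(t,x)=\operatorname{tr}S(t,x)^{q(t)}$. The function $r$ increases from $\alpha/\kappa$ to $\alpha\le1$. The matrix $S$ is smooth and satisfies $0\prec S\preceq I$. It also satisfies $\mathcal LS=0$, where $\mathcal L=\partial_t+\frac12\sum_k\partial_{x_k}^2$.

We claim that
$$(1-t)\mathcal L\Phi\le\Phi+Ke^{-L}. \tag{8}$$
Given (8), Itô's formula shows that $(1-t)(\Phi(t,W_t)+Ke^{-L})$ is a bounded supermartingale for a standard Brownian motion $W$. Comparing $t=0$ with $t=\rho^2$, where $1-t=1/\Lambda$, proves the lemma.

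To prove (8), fix $(t,x)$. Evaluate $U$ at $x+\sqrt{1-t}\,Y$, and choose coordinates for $U$ in which $S=\operatorname{diag}(\mu_i)$. Put
$$J_{ij}=\|\mathbb E[U_iU_jY]\|^2,\qquad \mathsf H=\sum_i\mu_i^q\log\frac1{\mu_i},\qquad \Gamma_{ij}=q\,\frac{\mu_i^r-\mu_j^r}{\mu_i-\mu_j}.$$
Differentiating the Gaussian density gives $\nabla_xS_{ij}=(1-t)^{-1/2}\mathbb E[U_iU_jY]$. By (5) and $\mathcal LS=0$,
$$(1-t)\mathcal L\Phi=-(1+\gamma)r\mathsf H+\frac12\sum_{i,j}\Gamma_{ij}J_{ij}. \tag{9}$$
Call a pair $(i,j)$ *near* if $\mu_i$ and $\mu_j$ are within a factor $4L$ of each other, and *far* otherwise.

**Near pairs.** Apply Lemma B.1 to $V=S^{r/2}U$, for which $\nu_i=\mu_i^q$. After dividing by $q$,
$$\frac12\sum_{i,j}\Omega_{ij}J_{ij}\le\mathsf H,\qquad\text{where}\quad\Omega_{ij}=(\mu_i\mu_j)^r\,\frac{\log(\mu_i/\mu_j)}{\mu_i^q-\mu_j^q}>0.$$
For $\mu_i\ge\mu_j$ we have
$$\mu_i^r-\mu_j^r\le r\mu_i^r\log(\mu_i/\mu_j),\qquad \mu_i^q-\mu_j^q\le q\mu_i^r(\mu_i-\mu_j).$$
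Hence, for a near pair,
$$\frac{\Gamma_{ij}}{\Omega_{ij}}\le rq^2\Big(\frac{\mu_i}{\mu_j}\Big)^r\le r(4e^2L)^\alpha\le re^{\gamma/2}\le(1+\gamma)r.$$
The near pairs thus contribute at most $(1+\gamma)r\mathsf H$ to (9), which the first term cancels.

**Far pairs.** If $\mu_i>4L\mu_j$, then $r\le1$ gives $\Gamma_{ij}\le q\mu_i^{r-1}\le\mu_i^r/(2L\mu_j)$. Let $v=\mathbb E[Y\mid U]$, so that $J_{ij}=\|\mathbb E[U_iU_jv]\|^2$. The variables $U_j/\sqrt{\mu_j}$ are orthonormal in $L^2$. Bessel's inequality, applied to each coordinate of $U_iv$, gives
$$\sum_jJ_{ij}/\mu_j\le\mathbb E[U_i^2\|v\|^2].$$
Let $p_u=\mathbb P(U=u)$. Counting both orders of each pair and using (7), the far pairs contribute at most
$$\frac1{2L}\mathbb E\big[\|S^{r/2}U\|^2\|v\|^2\big]\le\frac1L\sum_up_u\|S^{r/2}u\|^2\log\frac1{p_u}\le\Phi+Ke^{-L}.$$
The last step uses $\log(1/p)\le L+e^{-L}/p$ and $\mathbb E\|S^{r/2}U\|^2=\Phi$. This proves (8). ∎

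## C Proof of Lemma 3.3

In the next two lemmas, $h(y)=\max_{a}(c_a+\langle b_a,y\rangle)$ is a maximum of $K$ fixed affine functions with $\|b_a\|\le1$. We write $B(y)$ for the slope of a maximizer, with ties broken in a fixed order. Thus $h(y')-h(y)\ge\langle B(y),y'-y\rangle$ for all $y,y'$.

### C.1 Anti-Concentration

**Lemma C.1.** For standard Gaussian $y$ and every real $c$,
$$\mathbb E\|B(y)\|\le6z\,\mathbb E|h(y)-c|+1/n.$$

*Proof.* On $\{B\ne0\}$, let $u(y)=B(y)/\|B(y)\|$ and $\Psi(y)=y+u(y)/z$.

The map $\Psi$ is injective. Indeed, if $\Psi(y)=\Psi(y')$, then
$$h(y')-h(y)\ge\|B(y)\|\,\big(1-\langle u(y),u(y')\rangle\big)/z.$$
Adding the symmetric inequality gives $u(y)=u(y')$, and hence $y=y'$.

Let $\mathcal E=\{B(y)\ne0,\ \langle u(y),y\rangle\le z\}$. On $\mathcal E$, the Gaussian density at $y$ is at most $e^{3/2}$ times the density at $\Psi(y)$. Since $\Psi$ is an injective piecewise translation,
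$$\mathbb E\big[|h(\Psi(y))-c|\,\mathbf 1_{\mathcal E}\big]\le e^{3/2}\,\mathbb E|h(y)-c|.$$
Also $\|B(y)\|\le z\,(h(\Psi(y))-h(y))$. Therefore $\mathbb E[\|B\|\mathbf 1_{\mathcal E}]\le(1+e^{3/2})z\,\mathbb E|h-c|$. Finally, $1+e^{3/2}<6$, and a union bound gives $\mathbb P(\{B\ne0\}\setminus\mathcal E)\le1/n$. ∎

### C.2 Resampling the Measured Directions

**Lemma C.2.** Let $y,y'$ be standard Gaussian vectors, and let $\mathcal G$ be a σ-field independent of $y'$. Let an orthogonal projection $P$, a vector $w$ and a number $\hat h\le h(y)$ be $\mathcal G$-measurable. Suppose that
$$\mathbb E|\langle b,w\rangle|\le3\,\mathbb E\|Pb\|\quad\text{for every fixed vector }b. \tag{10}$$
Put $\Delta=y-w-(I-P)y'$ and $B'=B(y')$. Then
$$\mathbb E\|B'\|\le6z\,\mathbb E[h(y)-\hat h]+72L\,\mathbb E\|PB'\|+12z\,\mathbb E|\langle B',\Delta\rangle|+13z/n.$$

*Proof.* Lemma C.1, applied to $y'$ given $\mathcal G$ with $c=\hat h$, gives
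$$\mathbb E\|B'\|\le6z\,\mathbb E[h(y)-\hat h]+6z\,\mathbb E|h(y')-h(y)|+1/n.$$
Since $h(y)$ and $h(y')$ have the same mean,
$$\mathbb E|h(y')-h(y)|=2\,\mathbb E(h(y')-h(y))_+\le2\,\mathbb E\langle B',Py'-w-\Delta\rangle_+ .$$
By (4), applied given $\mathcal G$, we have $\mathbb E\langle PB',y'\rangle_+\le z\mathbb E\|PB'\|+1/n$. Since $B'$ is independent of $\mathcal G$, (10) gives $\mathbb E|\langle B',w\rangle|\le3\mathbb E\|PB'\|$. The claim follows because $z\ge3/2$, so that $12z(z+3)\le36z^2=72L$. ∎

Condition (10) holds whenever $w=\sum_j\zeta_ju_j$ and $P=\sum_ju_ju_j^\top$, where the $u_j$ are predictable orthonormal vectors and each $\zeta_j$ is standard normal given the past. This is a standard martingale bound. To see it, stop $\sum_j\zeta_j\langle b,u_j\rangle$ just before its predictable variation exceeds $x^2$. Chebyshev's inequality gives
$$\mathbb P(|\langle b,w\rangle|>x)\le\mathbb P(\|Pb\|>x)+\mathbb E\big[\min\{\|Pb\|,x\}^2\big]/x^2 .$$
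Integrating over $x>0$ gives (10).

### C.3 Completing the Proof

Use the construction (1). Condition on $\mathcal F$, $X$, $\xi'$, and all randomization and reward noise of the expert and of $\pi$. The remaining randomness is $Y$, which is standard Gaussian. Put $b_a=C^{1/2}a$ and
$$h(y)=\sigma^{-1}\max_a\big(\langle a,\hat\theta\rangle+\langle b_a,\rho X+\sigma y\rangle\big).$$
This function has slopes $b_a$, and $B(Y)=B$.

Together, the expert and the policy make $N+T$ adaptive measurements of the form $\langle b_a,Y\rangle$. Orthonormalize the measured directions in order, and pad them to exactly $k=\min\{N+T,d\}$ directions. This gives orthonormal vectors $u_1,\dots,u_k$, each determined by the earlier values $\zeta_i=\langle u_i,Y\rangle$.

Let $P$ project onto their span, and let $\mathcal G$ be generated by $\zeta_1,\dots,\zeta_k$. Successive Gaussian conditioning shows that the $\zeta_j$ are i.i.d. standard normal, and that $(I-P)Y\sim\mathcal N(0,I-P)$ given $\mathcal G$.

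With a fresh standard Gaussian vector $Z$, apply Lemma C.2 to
$$y=Y,\qquad y'=(I-P)Y+PZ,\qquad w=PY,\qquad \hat h=\frac1{\sigma T}\sum_{t=1}^T\langle A_t,\theta\rangle .$$
Here $\Delta=0$, and $\hat h$ is $\mathcal G$-measurable because every $b_{A_t}$ lies in the range of $P$.

Now remove the conditioning. Then $\mathbb E\|B'\|=s$ and $\mathbb E[h(y)-\hat h]=\sqrt\Lambda\,\varepsilon$. With $U'=B'/\sqrt{\|B'\|}$, the Cauchy–Schwarz inequality gives
$$\mathbb E\|PB'\|\le\sqrt{s\,\mathbb E\|PU'\|^2}=\sqrt{s\,\mathbb E\operatorname{tr}(P\Sigma_X)}\le\sqrt{sM}.\qquad∎$$

## D Proof of Theorem 4.1

We now resample $X$ as well as $Y$. Write $D=(\bar A_1,\dots,\bar A_N)$, $m=N_0+T$ and $\varepsilon=\mathfrak{BR}_T(\pi)/T$. The construction below is made given $\mathcal F$, the randomization of $\pi$ and all reward noise. Under this conditioning, $(X,D)$ is independent of $Y$. Displayed expectations also average over the conditioning.

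**Step 1: the measured directions.** Given $D$, the rewards involve at most $m$ adaptive measurements $\langle b_a,g\rangle$. Orthonormalize and pad them as before, obtaining $u_1,\dots,u_k$ with $k=\min\{m,d\}$ and the projection $P$. Put $x_j=\langle u_j,X\rangle$ and $\zeta_j=\langle u_j,Y\rangle$. Let $\mathcal G$ be generated by $D$ and $(x_j,\zeta_j)_{j\le k}$.

Complete $u_1,\dots,u_k$ to a $\mathcal G$-measurable orthonormal basis, and define $x_j$ for all $j\le d$. Let $\mathcal G_j$ be generated by $D$, $(x_i)_{i\le j}$ and $(\zeta_i)_{i\le\min\{j,k\}}$.

**Step 2: removing the effect of $D$.** If $D$ were independent of $(X,Y)$, each $x_j$ would be standard normal given $\mathcal G_{j-1}$. The relative entropy of the true law of $(D,X,Y)$ from this product law is a conditional mutual information, whose average is at most $\mathcal H_0$. By the chain rule,
$$\sum_{j=1}^d\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(x_j\mid\mathcal G_{j-1})\,\big\|\,\mathcal N(0,1)\big)\le\mathcal H_0.$$
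Let $x_j^\circ$ be the image of $x_j$ under the increasing map that carries its conditional law to $\mathcal N(0,1)$. By the inequality of Talagrand (1996), the mean squared displacement of this map is at most twice the relative entropy. Thus $\sum_j\mathbb E(x_j-x_j^\circ)^2\le2\mathcal H_0$.

**Step 3: the coupling.** With fresh standard Gaussian vectors $Z_1,Z_2$, define
$$X'=\sum_{j>k}x_j^\circ u_j+PZ_1,\qquad Y'=(I-P)Y+PZ_2,\qquad w=\sum_{j\le k}(\rho x_j^\circ+\sigma\zeta_j)u_j.$$
The vector $X'$ is standard Gaussian given $\mathcal G$. The vector $Y'$ is standard Gaussian given $(\mathcal G,X,Z_1)$. For $j\le k$, the variable $\zeta_j$ is standard normal given $(\mathcal G_{j-1},X)$. So $\rho x_j^\circ+\sigma\zeta_j$ is standard normal given $\mathcal G_{j-1}$, and (10) holds.

Apply Lemma C.2 to $h(y)=\max_a(\langle a,\hat\theta\rangle+\langle b_a,y\rangle)$, with $y=g$, $y'=\rho X'+\sigma Y'$ and $\hat h=T^{-1}\sum_t\langle A_t,\theta\rangle$. Now
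$$\Delta=\rho\sum_{j\le d}(x_j-x_j^\circ)u_j,$$
and $Y'$ is independent of $(\Delta,X')$. Since $B'B'^\top\preceq U'U'^\top$,
$$\mathbb E|\langle B',\Delta\rangle|\le\mathbb E\sqrt{\Delta^\top\Sigma_{X'}\Delta}\le\sqrt{2\mathcal H_0\,\mathbb E\|\Sigma_X\|_{\rm op}}.$$
Since $y'$ is independent of $\mathcal G$, Lemma 3.1 gives
$$(\mathbb E\|PB'\|)^2\le s\,\mathbb E\operatorname{tr}(P\Sigma)\le s\sqrt{m\,\mathbb E\operatorname{tr}\Sigma^2}\le s\sqrt{2Lm/n}.$$
Using $72L\sqrt{sx}\le s/2+2592L^2x$, we obtain
$$s\le12z\varepsilon+5184L^2\sqrt{2Lm/n}+24z\sqrt{2\mathcal H_0\,\mathbb E\|\Sigma_X\|_{\rm op}}+26z/n. \tag{11}$$

**Step 4: the largest eigenvalue.** Take $\gamma=1$, so that $\alpha/\kappa=1/(2\Lambda^2\log(30L))$. Lemma 3.2, inequality (3) and $s\le1$ give
$$(\mathbb E\|\Sigma_X\|_{\rm op})^2\le\mathbb E\operatorname{tr}\Sigma_X^{1+\alpha}\le2\Lambda(2L/n)^{\alpha/\kappa}\le4\Lambda n^{-\alpha/\kappa}.$$
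Substituting this into (11) and applying Lemma 3.1 proves the theorem. ∎

## E Proof of Theorem 4.4

Let $\ell=\sqrt{2\log K}$. In this appendix, write $X=\rho\vartheta=\rho\theta+\sigma\xi$, with $\xi$ standard Gaussian and independent of $\theta$. The coordinates of $X$ are i.i.d. standard normal, and the expert gives arm $a$ the weight $e^{\bar\beta\ell X_a}$. This is the random energy model of Derrida (1981).

### E.1 How Often the Optimal Arm Is Shown

Call an event *likely* if it fails with probability $O(K^{-c})$ for some $c>0$. Fix $\eta>0$.

Gaussian tail bounds show that $\theta_{A^*}/\ell$ is likely to lie within any fixed distance of $1$. Also, $\xi_{A^*}$ is standard normal. So $|X_{A^*}/\ell-\rho|\le\eta$ is likely.

For fixed $x\in[0,1)$, the number of arms with $X_a\ge x\ell$ is binomial with mean $K^{1-x^2+o(1)}$. By Chebyshev's inequality, it is likely to be within a factor two of its mean. For $x>1$, it is likely to be zero. Arms with $X_a<0$ have total weight at most $K$. Using a fine finite grid of values of $x$, it is therefore likely that $\log_K\sum_ae^{\bar\beta\ell X_a}$ lies within $\eta$ of
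$$\psi=\max_{0\le x\le1}(1-x^2+2\bar\beta x).$$
A direct calculation gives $\psi-2\bar\beta\rho=\chi(\bar\beta)$. Hence, for every fixed $\eta>0$, it is likely that
$$K^{-\chi(\bar\beta)-\eta}\le\phi_{\beta,\lambda}(A^*\mid\vartheta)\le K^{-\chi(\bar\beta)+\eta}. \tag{12}$$

### E.2 Upper Bound

We combine the informative sets of Hao et al. (2023a) with the confidence argument of Russo and Van Roy (2014). Let $\mathcal U$ be a set of at most $k$ arms determined by $\mathcal D_0$, and put $z_T=\sqrt{2\log(KT^2)}$. We claim that informed TS satisfies
$$\mathfrak{BR}_T/T\le4z_T\sqrt{k/T}+2z_T\,\mathbb P(A^*\notin\mathcal U)+4/T. \tag{13}$$

Let $j_{t,a}$ be the number of online pulls of $a$ before round $t$. Let $\tilde\theta_{t,a}$ be the sum of their rewards divided by $1+j_{t,a}$. If $\eta_{a,i}$ is the noise in the $i$-th pull of $a$, then each of the $KT$ variables
$$\Big(\theta_a-\sum_{i\le j}\eta_{a,i}\Big)\Big/\sqrt{1+j},\qquad 0\le j<T,$$
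is standard normal. Their largest absolute value $W$ satisfies $\mathbb E(W-z_T)_+\le2/T$. Moreover, $|\theta_a-\tilde\theta_{t,a}|\le W/\sqrt{1+j_{t,a}}$.

Since $A_t$ and $A^*$ have the same law given the data, the expected regret in round $t$ equals
$$\mathbb E\big[(\theta-\tilde\theta_t)_{A^*}-(\theta-\tilde\theta_t)_{A_t}\big]\le2z_T\,\mathbb E(1+j_{t,A_t})^{-1/2}+4/T.$$
Over rounds with $A_t\in\mathcal U$, the terms $(1+j_{t,A_t})^{-1/2}$ sum to at most $2\sqrt{kT}$. Also $\mathbb P(A_t\notin\mathcal U)=\mathbb P(A^*\notin\mathcal U)$. This proves (13).

For $x>x'>\chi(\bar\beta)$, take $N=\lceil K^{x'}\rceil$ and $T=\lceil K^x\rceil$, and let $\mathcal U$ be the set of demonstrated arms. By (12), the event $A^*\in\mathcal U$ is likely, so (13) is negligible. For $x>1$, the same conclusion holds with $N=0$ and $\mathcal U=\mathcal A$.

### E.3 Lower Bound

Suppose that $N+T\le K^x$ with $x<\min\{1,\chi(\bar\beta)\}$, and let $\mathcal U$ be the set of demonstrated arms. By (12),
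$$\mathbb P(A^*\in\mathcal U)\le\mathbb E\min\{1,N\phi_{\beta,\lambda}(A^*\mid\vartheta)\}\to0.$$

The posterior given $\mathcal D_0$ is invariant under permutations of the arms outside $\mathcal U$. Condition on $\mathcal D_0$, the means in $\mathcal U$, and the multiset of the other means. Each first pull of an arm outside $\mathcal U$ then draws from this multiset without replacement. So any policy pulls $A^*$ with probability at most $\mathbb P(A^*\in\mathcal U)+T/(K-N)=o(1)$.

The gap between the two largest means, multiplied by $\ell$, converges in law to a standard exponential variable. It therefore exceeds $1/\log K$ with probability $1-o(1)$. Hence $\mathfrak{BR}_T/T\ge(1-o(1))/\log K$, which is not negligible.

With $N=0$, the same argument applies to every $x<1$, and so $\chi_0=1$. ∎
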